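# A Sharp Threshold for Excluding Short Cycles from Cycle Covers in Asymmetric TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaplan, Lewenstein, Shafrir and Sviridenko showed how to find, in polynomial time, two cycle covers of a weighted complete digraph that share no 2-cycle and whose average weight is at least as good as that of an optimal tour. We determine how far this guarantee extends. For every fixed d, one can find d such covers with no common cycle of length at most d. We prove that excluding common cycles of length d+1 is NP-hard. In particular, a pair of covers cannot be kept from sharing a triangle unless P = NP.

This is one case of a dichotomy for excluding a single fixed connected multigraph from the union of the d covers. An ℓ-cycle with edge multiplicities between 1 and d can be excluded in polynomial time if it has more than (d+1)(ℓ−1) edges. Otherwise excluding it is NP-hard. The hardness holds for weights 1 and 2, and it persists if we give up a small constant fraction of the weight and tolerate a small linear number of copies. Consequently, unless P = NP, 2/3 is the best ratio for maximum asymmetric TSP that can be certified by path-coloring copies of two such covers.

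We also give explicit points of the subtour polytope for which the same obstructions occur unconditionally. Finally, for every d and ε > 0 there is an ℓ such that, given a Hamiltonian digraph on n vertices, it is NP-hard to find d cycle covers of it whose common ℓ-cycles contain fewer than (1−ε)(n−1) vertices.

| Requirement on the d cycle covers | Polynomial | NP-hard |
|---|---|---|
| No ℓ-cycle is common to all of them | ℓ ≤ d | ℓ ≥ d+1 |
| Their union has at most t copies of each ℓ-cycle | t ≥ d(1−1/ℓ) | t < d(1−1/ℓ) |
| Their union has no ℓ-cycle with multiplicities at least t₁,…,t_ℓ (1 ≤ tᵢ ≤ d) | Σtᵢ > (d+1)(ℓ−1) | Σtᵢ ≤ (d+1)(ℓ−1) |

Table 1: Finding d cycle covers whose average weight is at least as good as an optimal tour. All parameters are fixed, and the graph has more than ℓ vertices.

## 1 Introduction

Cycle covers are a standard starting point for approximating the asymmetric traveling salesman problem. An optimal cycle cover is easy to compute and is at least as good as an optimal tour. The loss comes from merging its cycles, and it is largest when the cycles are short. Forbidding short cycles in a single cover is hard, as Bläser and Manthey [4] and Manthey [16] showed in considerable generality.

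Kaplan, Lewenstein, Shafrir and Sviridenko [12] got around this obstacle by using two covers. Their decomposition theorem turns a solution of the cycle cover LP with 2-cycle constraints into two covers that have no 2-cycle in common and lose nothing in average weight. For maximum TSP they split the pair into three collections of paths, which gives the ratio 2/3. For minimum TSP they use the fact that each component of the pair has at least three vertices. Later algorithms for metric maximum TSP [5, 15] and for minimum TSP [10] start from the same theorem.

A triangle lying in both covers makes both of these estimates tight. It is therefore natural to ask whether a stronger LP, or any other polynomial algorithm, can exclude common triangles too, and what is gained by taking more covers. Subsequent progress went in other directions. Paluch's 7/10-approximation for maximum TSP [18] relaxes one of the covers by allowing half-edges, and the constant ratio for minimum TSP [21] uses different methods.

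We answer both questions for every fixed number d of covers. The answer is summarized in Table 1. Its polynomial column is a routine extension of [12], and our contribution is the matching lower bound. That bound holds for both maximization and minimization, with weights 1 and 2, and hence under the triangle inequality. It has the following consequences, assuming P ≠ NP.

1. For two covers, the doubled 2-cycle is the only cycle, with any multiplicities up to 2, that can be excluded in polynomial time. Neither a common triangle nor a 2-cycle with one doubled edge can be excluded.

2. An algorithm for maximum TSP that computes d such covers, and partitions copies of them into collections of paths, cannot certify a ratio above d/(d+1) in this way. For d = 2 this is the ratio of [12].

3. For minimum TSP, one cannot guarantee that all components of the union of d such covers have more than d+1 vertices. For d = 2 this again matches [12].

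Two further results complement the threshold. Theorem 3.3 shows, with no complexity assumption, that adding all subtour elimination constraints to the LP does not help a decomposition theorem exclude any of the hard cycles. Theorem 6.2 shows that for a larger constant cycle length the common cycles may contain almost all vertices.

These results limit the cycle cover method. They do not improve the known inapproximability constants for TSP itself. At the threshold, the fraction of vertices that we show to be affected is a small constant, whose best value we do not determine.

**Related lower bounds:** The form of our threshold is modeled on the (2+ε)-SAT theorem of Austrin, Guruswami and Håstad [3], where a simple algorithm for a promise problem also turns out to be exactly optimal.

Our problem is close to vertex cover in ℓ-uniform hypergraphs. The hardness factor ℓ−1−ε of Dinur, Guruswami, Khot and Regev [8] just misses what is needed when ℓ = d+1. Recent preprints give the factor 2−ε for graphs [17], and the factors 1+√2−ε for ℓ = 3 and ℓ−ε for ℓ ≥ 4 [14]. Combined with our Section 3, they would give another route to several cases with equal multiplicities, including the common triangle. We do not use them. Our proof needs only ordinary Label Cover, and it treats unequal multiplicities as well.

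**An overview of the reduction:** We represent a clause of size ℓ by an ℓ-cycle, and a variable by an alternating path that removes one edge from each cycle in which it occurs. This adapts Karp's reduction from vertex cover to directed Hamiltonian cycle [13]. The degree constraints of a cycle cover can then impose a budget on each of many disjoint blocks of variables. They cannot make variables in different blocks consistent, and this is the main difficulty.

We let variables stand for sets of labels, and we create a block for each member of a suitable list of balanced families of sets. LP duality shows that the smallest values given to the sets are dominated by one probability distribution on labels. This step is the Bondareva–Shapley theorem [6, 20] from cooperative game theory. If the distributions do not yield a good labeling, then every point of the facet x(C) = ℓ−1 is nearly attained or exceeded on many of the cycles. Integrality of the multiplicities turns this into the exact threshold.

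**Roadmap:** Section 2 gives definitions and the rounding bound. Section 3 turns clauses with budgets into digraphs and presents the unconditional example. Section 4 contains the reduction from Label Cover, and Section 5 derives the dichotomy. Section 6 treats covers that agree almost everywhere.

## 2 Preliminaries and the rounding bound

All graphs are directed and have no loops. A TSP instance is a complete digraph on n vertices with nonnegative integer weights, and OPT is the weight of an optimal tour. A *fractional cycle cover* is a nonnegative vector x, indexed by the ordered pairs of distinct vertices, with total value 1 entering and total value 1 leaving each vertex. We write x(A) for the sum of x over a set A.

We identify a multigraph with its vector m of multiplicities. It is *d-regular* if m/d is a fractional cycle cover. By Hall's theorem, the d-regular multigraphs are exactly the unions of d cycle covers, and the covers can be recovered in polynomial time.

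A d-regular multigraph is *δ-good* if its weight is at least (1−δ)d·OPT for maximum TSP, or at most (1+δ)d·OPT for minimum TSP. It is *good* if it is 0-good. We use the same words for d covers whose union has this property. Unless one version is named, our statements hold for both.

A multigraph m *contains* a multigraph H if there is an injection φ of the vertices of H such that m(φ(u),φ(v)) is at least the multiplicity of (u,v) in H, for all u ≠ v.

Fix d ≥ 1. For ℓ ≥ 2 and 1 ≤ tᵢ ≤ d, the *cycle pattern* C(t₁,…,t_ℓ) is a directed ℓ-cycle whose i-th edge has multiplicity tᵢ. It is *light* if Σtᵢ ≤ (d+1)(ℓ−1), and *heavy* otherwise.

The next lemma excludes all heavy patterns at once. The case d = ℓ = 2 is from [12], and the general case is standard flow rounding.

**Lemma 2.1** *One can compute in polynomial time a good d-regular multigraph m such that m(C) ≤ (d+1)(|C|−1) for every directed cycle C of length less than n.*

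**Proof:** Let x be an optimal fractional cycle cover subject to x(C) ≤ |C|−1 for all cycles with |C| < n. To separate these constraints, delete each vertex in turn and compute a shortest cycle with lengths 1−x_e. Tours are feasible, so x is at least as good as OPT.

Now optimize over vectors m with all indegrees and outdegrees equal to d and with 0 ≤ m_e ≤ ⌈dx_e⌉. This is a transportation problem with integer data, and dx is feasible for it. An integral optimum m is therefore good. For a cycle C of length ℓ < n,

$$m(C) < d\,x(C)+\ell \le d(\ell-1)+\ell=(d+1)(\ell-1)+1. \qquad\square$$

A light pattern, in contrast, arises by rounding up a point of the facet x(C) = ℓ−1, with some room to spare.

**Lemma 2.2** *Let C(t₁,…,t_ℓ) be light. Put kᵢ = d+1−tᵢ, zᵢ = kᵢ/(k₁+…+k_ℓ) and ε_d = 1/(2d(d+1)). Then every integer that is at least d(1−zᵢ−ε_d) is at least tᵢ.*

**Proof:** Lightness means that Σkⱼ ≥ d+1. Since kᵢ ≥ 1, we get dzᵢ ≤ dkᵢ/(d+1) ≤ kᵢ − 1/(d+1). Hence d(1−zᵢ−ε_d) > d−kᵢ = tᵢ−1. □

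A *Label Cover* instance consists of a simple undirected bipartite graph (L,R,F), label sets Σ and Γ with |Γ| ≥ 2, and a map π_{uv}: Σ → Γ for each edge uv ∈ F with u ∈ L and v ∈ R. A labeling a takes values in Σ on L and in Γ on R. It satisfies uv if π_{uv}(a(u)) = a(v). We use the following consequence of the PCP theorem [2] and parallel repetition [19]. See [9] for the regular form.

**Theorem 2.3** *For every s > 0 there are finite sets Σ, Γ and positive integers Δ_L, Δ_R for which the following is NP-hard. Given an instance with these label sets, with all degrees in L equal to Δ_L and all degrees in R equal to Δ_R, distinguish the case that some labeling satisfies every edge from the case that no labeling satisfies more than an s fraction of the edges.*

We call a search problem NP-hard if a polynomial algorithm for it would imply P = NP.

## 3 Encoding clauses by cycle covers

### 3.1 The digraph of a clause system

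An *ℓ-clause system* Φ has a set of variables, partitioned into *blocks*, and a positive integer *budget* r_B for each block B. It also has a nonempty ordered list of *clauses*. A clause is an ℓ-tuple in which each entry is a variable or a *blank*, and no variable appears twice.

The system is *satisfiable* if some set of variables meets every clause and has at most r_B elements in each block B. A *fractional assignment* is a nonnegative function y on the variables with y(B) ≤ r_B for each block. It is not required to satisfy the clauses in any sense. We set y = 0 on blanks.

We define the digraph G(Φ) as follows.

1. For each clause there is a directed ℓ-cycle on new vertices, called a *ring*. Its edges are e₁,…,e_ℓ in cyclic order, and eᵢ *carries* the i-th entry of the clause.

2. For each block B there are r_B new vertices, called the *hubs* of B. Any two distinct hubs of the graph are joined in both directions.

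3. Let ξ ∈ B be a variable that occurs in some clause, and let f₁,…,f_k be the ring edges carrying it, in the order of the clauses. The head of f₁ is the *start* of ξ, and the tail of f_k is its *end*. There is an edge from every hub of B to the start, and from the end to every hub of the graph. For j < k there is an edge from the tail of fⱼ to the head of fⱼ₊₁, called a *link* of ξ.

Each ring vertex is the head of exactly one ring edge and the tail of exactly one. Each link goes from an earlier ring to a later one.

**Lemma 3.1** *If Φ is satisfiable then G(Φ) is Hamiltonian.*

**Proof:** Let T be a satisfying set in which every variable occurs in some clause. On the ring vertices, take the links of the variables of T, together with the ring edges that do not carry a variable of T. Every indegree is 1, except at the starts of the variables of T, where it is 0. Every outdegree is 1, except at their ends, where it is 0.

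This subgraph has no cycle, since links go forward and every ring has lost an edge. It is thus a partition of the ring vertices into paths, each going from a start to an end.

If a path begins at the start of ξ ∈ B, put a hub of B in front of it. The budgets allow us to use a different hub for each path. Regard each unused hub as a path by itself. Now every path begins with a hub, and its last vertex has an edge to every hub other than itself. Concatenating the paths cyclically gives a Hamiltonian cycle. □

Let x be a fractional cycle cover on the vertices of a digraph G. Its *stray mass* is its total value on pairs that are not edges of G.

**Lemma 3.2** *Suppose that every variable of Φ occurs in at most M clauses, where M ≥ 1. Let x be a fractional cycle cover on the vertices of G(Φ) with stray mass μ. There is a fractional assignment y such that, for every η > 0, all but at most Mμ/η ring edges e satisfy*

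$$x_e \ge 1-y(\xi_e)-\eta, \tag{1}$$

*where ξ_e is the entry carried by e.*

**Proof:** For ξ ∈ B, let y(ξ) be the value of x on the edges from the hubs of B to the start of ξ. Let y(ξ) = 0 if ξ does not occur. The outdegree constraints of the hubs give y(B) ≤ r_B.

For a ring edge e, let σ(e) be the stray mass entering its head. These numbers sum to at most μ. If e carries a blank then 1−x_e = σ(e). If f₁,…,f_k carry ξ then

$$1-x_{f_1}=y(\xi)+\sigma(f_1),\qquad 1-x_{f_{j+1}}\le (1-x_{f_j})+\sigma(f_{j+1}).$$

Indeed, the only edge of G(Φ) other than fⱼ₊₁ that enters the head of fⱼ₊₁ is a link, and this link has the same tail as fⱼ. It follows that 1−x_{fⱼ} ≤ y(ξ)+σ(f₁)+…+σ(f_k) for every j.

Group the ring edges by the variable they carry, with each blank edge in a group of its own. If an edge violates (1), then σ sums to more than η over its group. There are at most μ/η such groups, and each has at most M edges. □

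### 3.2 An example in the subtour polytope

A fractional cycle cover lies in the *subtour polytope* if it has value at least 1 on the edges leaving every nonempty proper set of vertices. The next theorem shows that a decomposition of such a point need not avoid a light pattern in even one of its terms.

**Theorem 3.3** *For every d and every light cycle pattern H, there is a point x of a subtour polytope such that every d-regular multigraph using only edges in the support of x contains H.*

**Proof:** Take kᵢ and zᵢ from Lemma 2.2. Put rᵢ = 2kᵢ and N = Σrᵢ, so that zᵢ = rᵢ/N. Let Φ have blocks B₁,…,B_ℓ of N variables each, with budgets r₁,…,r_ℓ. Its clauses are all the tuples in B₁×…×B_ℓ. The graph G = G(Φ) has N hubs.

Let m be a d-regular multigraph using only edges of G. Apply Lemma 3.2 to m/d, with μ = 0 and η = ε_d. Each Bᵢ has a variable with y ≤ zᵢ, and these variables form a clause. By (1) and Lemma 2.2, m contains H on the ring of this clause.

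It remains to find a point of the subtour polytope supported in G. Give the i-th edge of every ring the value 1−zᵢ. For each variable of Bᵢ, give zᵢ to each link, 1/N to each edge from a hub to its start, and zᵢ/N to each edge from its end to a hub. All other values are 0. This is a fractional cycle cover x. In particular, the value entering any set S equals the value leaving it.

Suppose first that S is nonempty and contains no hub, and consider the first ring that meets S. If the whole ring lies in S, then the value Σzᵢ = 1 enters it from hubs and earlier rings. Otherwise some vertex of S on this ring has its ring predecessor outside S, and all edges entering that vertex come from outside S. In both cases the constraint for S holds. Sets containing all hubs are handled by taking complements.

Now let S contain aᵢ hubs of Bᵢ, where a = Σaᵢ satisfies 0 < a < N. Each variable has a route from its start to its end, which goes around each of its rings from the head of fⱼ to the tail of fⱼ and then takes the next link. The j-th edge of a ring lies on the routes of the other ℓ−1 variables of its clause. So the capacities x allow every route of every block Bᵢ to carry zᵢ simultaneously.

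Through each variable of Bᵢ we can therefore send min{aᵢ/N, zᵢ(N−a)/N} from the hubs in S to the hubs outside S. The value leaving S is at least

$$\sum_{i=1}^{\ell}\min\{a_i,\ r_i(N-a)/N\}.$$

If some term equals a positive aᵢ, we are done. Otherwise the sum is ρ(N−a)/N, where ρ is the total budget of the blocks with aᵢ > 0. If ρ = N, this is at least 1. If not, then a ≤ ρ and 2 ≤ ρ ≤ N−2, so the sum is at least ρ(N−ρ)/N ≥ 1. □

## 4 Hardness of improving on the cycle constraints

In a Hamiltonian digraph with more than ℓ vertices, linear programming finds a fractional cycle cover with x(C) ≤ ℓ−1 on every ℓ-cycle. In this section we show that it is NP-hard to stay a fixed distance below any given point of this facet, even in just one coordinate of each cycle.

### 4.1 Choosing the blocks and the clauses

The blocks come from the following form of the Bondareva–Shapley theorem [6, 20]. We include its short proof.

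**Lemma 4.1** *For every finite nonempty set Σ there are an integer r ≥ 1 and a finite list 𝓑 of multisets of nonempty subsets of Σ with the following properties.*

*(a) Each β ∈ 𝓑 covers every element of Σ exactly r times.*

*(b) Every nonempty subset of Σ belongs to some β ∈ 𝓑.*

*(c) Let f be a nonnegative function on the nonempty subsets of Σ whose sum over each β ∈ 𝓑 is at most r. Then there is a probability distribution p on Σ with p(S) ≥ f(S) for all nonempty S.*

**Proof:** Let Λ be the polytope of nonnegative vectors λ, indexed by the nonempty subsets, such that $\sum_{S\ni a}\lambda_S=1$ for all a ∈ Σ. Let r be a common denominator of its vertices. For each vertex λ, put in 𝓑 the multiset with rλ_S copies of each S. This gives (a).

A set S, together with its complement if that is nonempty, gives a point of Λ with λ_S = 1. Hence some vertex has λ_S > 0, which gives (b).

Under the hypothesis of (c), the maximum of $\sum_S\lambda_S f(S)$ over Λ is at most 1. By LP duality there is a real vector p with p(Σ) ≤ 1 and p(S) ≥ f(S) for all nonempty S. Taking singletons shows that p ≥ 0. Increase one coordinate until p(Σ) = 1. □

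Fix ℓ ≥ 2 and η > 0, and take a Label Cover instance from Theorem 2.3 with s = η/2. Then Σ, Γ, r and 𝓑 are constants. We build an ℓ-clause system Φ.

**Blocks.** For each u ∈ L and each β ∈ 𝓑 there is a block with budget r. It has one new variable for each member S of β, counted with multiplicity. This variable has *type* (u,S).

**Clauses.** Take a vertex v ∈ R, an ordered partition (T₁,…,T_ℓ) of Γ, and neighbors u₁,…,u_ℓ of v. Empty parts and repeated neighbors are allowed. Put $S_i=\pi_{u_iv}^{-1}(T_i)$. List every tuple whose i-th entry is a variable of type (uᵢ,Sᵢ) when Sᵢ ≠ ∅, and a blank when Sᵢ = ∅. We do this for all such choices, keeping repeated tuples as separate clauses. The clauses produced from v *belong to* v.

If uᵢ = uⱼ with i ≠ j, then Sᵢ and Sⱼ are disjoint. So no clause repeats a variable.

**Lemma 4.2** *If a labeling satisfies every edge, then Φ is satisfiable.*

**Proof:** Let a be the labeling, and choose the variables whose type (u,S) has a(u) ∈ S. By Lemma 4.1(a), exactly r variables are chosen in each block. In a clause belonging to v, we have a(v) ∈ Tᵢ for some i. Then a(uᵢ) ∈ Sᵢ, so the i-th entry is a chosen variable. □

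### 4.2 Decoding a fractional cycle cover

**Lemma 4.3** *Suppose that no labeling satisfies more than an η/2 fraction of the edges. Let y be a fractional assignment of Φ, and let (z₁,…,z_ℓ) be a probability vector. For at least half of the vertices v ∈ R, some clause (ξ₁,…,ξ_ℓ) belonging to v has y(ξᵢ) ≤ zᵢ+η for all i.*

**Proof:** Let f_u(S) be the smallest value of y on a variable of type (u,S). This is defined for all nonempty S by Lemma 4.1(b). The budgets imply that f_u satisfies the hypothesis of Lemma 4.1(c). Let p_u be the resulting distribution on Σ. For v ∈ R, define a distribution on Γ by

$$q_v(b)=\frac1{\Delta_R}\sum_{u:\,uv\in F}p_u\big(\pi_{uv}^{-1}(b)\big).$$

Label each v by a most likely element of q_v, and label each u at random according to p_u. The expected fraction of satisfied edges is the average over v of max_b q_v(b). This average is at most η/2. Hence at least half of the vertices v have q_v(b) ≤ η for every b. Fix such a v.

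Divide [0,1) into consecutive half-open intervals of lengths q_v(b), one for each label of positive probability. Divide it also into consecutive half-open intervals I₁,…,I_ℓ of lengths z₁,…,z_ℓ. Put b in Tᵢ if its interval begins in Iᵢ, and put the labels of probability zero in T₁. Then q_v(Tᵢ) ≤ zᵢ+η for all i.

Since q_v is an average, for each i there is a neighbor uᵢ of v such that $S_i=\pi_{u_iv}^{-1}(T_i)$ has $p_{u_i}(S_i)\le z_i+\eta$. If Sᵢ is empty, let ξᵢ be a blank. Otherwise let ξᵢ be a variable of type (uᵢ,Sᵢ) on which y is smallest, so that

$$y(\xi_i)=f_{u_i}(S_i)\le p_{u_i}(S_i)\le z_i+\eta .$$

The tuple (ξ₁,…,ξ_ℓ) is a clause belonging to v. □

**Theorem 4.4** *For every ℓ ≥ 2 and ε > 0 there is a δ > 0 for which the following is NP-hard. The input is a digraph G on n vertices and a family of vertex-disjoint ℓ-cycles of G, called rings, each with its edges numbered e₁,…,e_ℓ in cyclic order. One has to distinguish between two cases.*

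*(Yes) G is Hamiltonian.*

*(No) For every fractional cycle cover x with stray mass at most δn, and every probability vector (z₁,…,z_ℓ), at least δn rings satisfy x(eᵢ) ≥ 1−zᵢ−ε for all i.*

**Proof:** Put η = ε/2 and let G = G(Φ) for the system of Section 4.1. Each u ∈ L contributes a bounded number of variables and hubs, and each v ∈ R contributes a bounded number of clauses. A variable of type (u,S) occurs only in clauses belonging to neighbors of u. So there are constants c and M such that n ≤ c|R| and every variable occurs at most M times. The construction takes polynomial time.

If all edges of the Label Cover instance can be satisfied, then G is Hamiltonian by Lemmas 4.2 and 3.1.

In the other case, let x have stray mass at most δn, and take y from Lemma 3.2. Lemma 4.3 gives at least n/(2c) rings whose entries have y(ξᵢ) ≤ zᵢ+η for all i. At most Mδn/η of them have an edge that violates (1). The others satisfy x(eᵢ) ≥ 1−zᵢ−2η for all i. For δ = 1/(2c(1+M/η)), there are at least δn of these. □

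## 5 Excluding a fixed subgraph

We turn a digraph G into a TSP instance in the usual way. For maximum TSP, the edges of G get weight 2 and all other pairs get weight 1. For minimum TSP, the two weights are exchanged.

Suppose that G is Hamiltonian and that a d-regular multigraph m has k edges outside G. For maximum TSP its weight is 2dn−k, and OPT = 2n. For minimum TSP its weight is dn+k, and OPT = n. In both cases,

$$m \text{ is } \delta\text{-good}\ \Longrightarrow\ m/d \text{ has stray mass at most } 2\delta n. \tag{2}$$

Call a multigraph *branching* if some vertex has two different out-neighbors or two different in-neighbors. A weakly connected multigraph that is not branching is a directed path or a directed cycle, with multiplicities. The three cases below are therefore exhaustive.

**Theorem 5.1** *Fix d ≥ 1 and a weakly connected multigraph H with at least one edge. Consider instances with more vertices than H.*

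1. *If H is branching, has an edge of multiplicity more than d, or is a heavy cycle pattern, then a good d-regular multigraph that does not contain H can be found in polynomial time.*

2. *If H is a directed path with multiplicities at most d, then for some δ > 0 there are arbitrarily large instances in which every δ-good d-regular multigraph contains H.*

3. *If H is a light cycle pattern, then a good d-regular multigraph that does not contain H always exists. However, for some δ > 0 it is NP-hard to find a δ-good d-regular multigraph with fewer than δn vertex-disjoint copies of H, even when all weights are 1 or 2.*

**Proof:** For a heavy cycle pattern use Lemma 2.1. In the other cases of part 1, take d copies of an optimal cycle cover.

For part 2, let H have h distinct edges, let G be a directed cycle of length n, and choose δ < 1/(2dh). By (2), a δ-good multigraph has at most 2δdn edges outside G. So at most 2δdn edges of G have multiplicity less than d. Each of them lies in h of the n subpaths of G with h edges. Some such subpath therefore has all multiplicities equal to d, and it contains H.

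In part 3, d copies of an optimal tour show existence. Take z and ε_d from Lemma 2.2. Let δ′ be the constant of Theorem 4.4 for ℓ and ε_d, and put δ = δ′/2. Given an input G of that theorem, run the supposed algorithm on the corresponding TSP instance. Accept if it returns a d-regular multigraph m such that m/d has stray mass at most δ′n and fewer than δ′n rings have m(eᵢ) ≥ tᵢ for all i.

If G is Hamiltonian, we accept, by (2) and because the rings are vertex-disjoint. In the No case, stray mass at most δ′n forces at least δ′n rings to have m(eᵢ) ≥ d(1−zᵢ−ε_d) for all i. By Lemma 2.2 these rings have m(eᵢ) ≥ tᵢ for all i, so we reject. □

Lemma 2.1 excludes all heavy patterns together. Hence, unless P = NP, a finite family of cycle patterns can be excluded in polynomial time exactly when all its members are heavy. Families that mix cycle patterns with branching multigraphs are not classified by Theorem 5.1, and we leave them open.

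**Corollary 5.2** *Fix d ≥ 1, ℓ ≥ 2 and an integer t with 0 ≤ t < d, and consider instances with n > ℓ. If t ≥ d(1−1/ℓ), then a good d-regular multigraph with at most t copies of each ℓ-cycle can be found in polynomial time. Otherwise, for some δ > 0, it is NP-hard to find even a δ-good one. In particular, finding d good cycle covers with no common ℓ-cycle is polynomial for ℓ ≤ d and NP-hard for ℓ ≥ d+1.*

**Proof:** The requirement is to exclude C(t+1,…,t+1). This pattern is heavy exactly when ℓ(t+1) ≥ (d+1)(ℓ−1)+1, that is, when ℓt ≥ d(ℓ−1). A cycle is common to d covers exactly when all its edges have multiplicity d in their union. This is the case t = d−1, where the condition becomes ℓ ≤ d. □

A common cycle is a component of the union, so the case ℓ = d+1 gives the statement about minimum TSP in the introduction.

For maximum TSP, a multigraph is *K-path-colorable* if its edges can be partitioned into K collections of vertex-disjoint paths. If A cycle covers, counted with repetition, have average weight at least OPT and their union is K-path-colorable, then the heaviest color class certifies the ratio A/K.

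**Corollary 5.3** *For every d ≥ 1 there is a δ > 0 for which the following is NP-hard. Given an instance of maximum TSP with n > d+1, find d cycle covers C₁,…,C_d of total weight at least (1−δ)d·OPT such that some multigraph a₁C₁+…+a_dC_d, with nonnegative integers aᵢ, is K-path-colorable for an integer K ≥ 1 with*

$$\frac{a_1+\dots+a_d}{K}>\frac d{d+1}.$$

**Proof:** Suppose that the covers have a common cycle of length d+1. The multigraph has (d+1)(a₁+…+a_d) edges on this cycle, and a color class contains at most d of them. This contradicts the inequality. So covers as required have no common cycle of length d+1, and Corollary 5.2 applies. □

## 6 Cycle covers that agree almost everywhere

We now let the cycle length be a large constant, and raise the fraction of affected vertices to 1−ε. The construction substitutes a covering instance into itself. This idea is due to Halperin and Krauthgamer [11]. Chekuri, Rohwedder, Singer, Vondrák and Zenklusen [7] transfer hardness of this kind to submodular maximization over bipartite perfect matchings. We need an exact cover in the Yes case and a bounded number of occurrences of each element, so we give a direct proof. Its first level is a standard exact cover encoding of Label Cover, as in [1].

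A *run* of an acyclic digraph is a directed path from a source to a sink.

**Lemma 6.1** *For every ε > 0 there is a k for which the following is NP-hard. Given an acyclic digraph with colored nodes, in which each color is used at most k times, distinguish the case that some run has every color exactly once from the case that every run has at most an ε fraction of the colors.*

**Proof:** Put J = ⌈2/ε⌉ and take a Label Cover instance with s = 1/(2J). We first build a digraph D₁ with color set F×Γ.

For each u ∈ L and a ∈ Σ, create a directed path with one node of color (uv, π_{uv}(a)) for each edge uv at u. For each v ∈ R and b ∈ Γ, create a directed path with one node of color (uv,b′) for each edge uv at v and each b′ ≠ b. Order L∪R arbitrarily. Join the last node of every path of a vertex to the first node of every path of the next vertex.

The runs of D₁ correspond to the labelings. Each run has |F||Γ| nodes, which is the number of colors. The run of a labeling that satisfies all edges has every color once. Each color is used at least once and at most |Σ|+|Γ| times.

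Suppose that no labeling satisfies more than an s fraction of the edges. Consider the runs of j labelings a₁,…,aⱼ, not necessarily distinct, with 1 ≤ j ≤ J. The color (uv,b) appears on them a total of

$$j+|\{i:\pi_{uv}(a_i(u))=b\}|-|\{i:a_i(v)=b\}|$$

times. If this number equals j for b = π_{uv}(a₁(u)), then for some i the edge uv is satisfied by the labeling that follows a₁ on L and aᵢ on R. This happens for at most a js ≤ 1/2 fraction of the edges. We conclude:

(∗) At least a 1/(2|Γ|) fraction of the colors appear on the j runs a number of times different from j.

Let D₀ be a single node. For h ≥ 2, obtain D_h from D₁ by replacing each node of color c by a copy of D_{h−1}, with c prefixed to all its colors. For each edge of D₁, join all sinks of the first copy to all sources of the second. A run of D_h consists of a run of D₁ together with a run in each copy along it.

The colors of D_h are the sequences in (F×Γ)^h, and each is used at most k = (|Σ|+|Γ|)^h times. For constant h the size of D_h is polynomial. If a run of D₁ has every color once, then using it at all levels gives such a run of D_h.

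In the No case, fix a run of D_h and choose a color (c₁,…,c_h) uniformly at random. Let Yᵢ be the number of copies of D_{h−i} with prefix (c₁,…,cᵢ) through which the run passes. Then Y₀ = 1, and Y_h ≥ 1 exactly when the run has the chosen color.

Condition on c₁,…,cᵢ, where i < h, and let j = Yᵢ. The j copies determine j runs of D₁, and Yᵢ₊₁ is the total number of appearances of cᵢ₊₁ on them. So the conditional mean of Yᵢ₊₁ is j. If j = 0, then all later values are 0. For j ≥ 1 we use the identity

$$\sqrt t=\sqrt j+\frac{t-j}{2\sqrt j}-\frac{(\sqrt t-\sqrt j)^2}{2\sqrt j}.$$

For an integer t ≥ 0 with t ≠ j we have |√t−√j| ≥ 1/(3√j). Together with (∗), this gives

$$\mathbb E\sqrt{Y_{i+1}}\le \mathbb E\sqrt{Y_i}-\gamma\,\Pr[1\le Y_i\le J],\qquad\text{where }\gamma=\frac1{36\,|\Gamma|\,J^{3/2}}.$$

Summing over i shows that some i < h has Pr[1 ≤ Yᵢ ≤ J] ≤ 1/(γh). Since Yᵢ has mean 1, we also have Pr[Yᵢ > J] ≤ 1/J. For h = ⌈2/(γε)⌉ we obtain

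$$\Pr[Y_h\ge1]\le\Pr[Y_i\ge1]\le\frac1{\gamma h}+\frac1J\le\varepsilon.\qquad\square$$

**Theorem 6.2** *For every ε > 0 there is an ℓ for which the following is NP-hard. Given a digraph G and vertex-disjoint ℓ-cycles of G that cover all its vertices but one, distinguish the case that G is Hamiltonian from the case that every cycle cover of G contains at least a 1−ε fraction of these cycles.*

**Proof:** Take D and k from Lemma 6.1, and put ℓ = 2k. Create one hub, and a ring of length ℓ for each color. To each node α of D assign an edge e(α) of the ring of its color, so that the assigned edges are pairwise vertex-disjoint.

For each edge (α,β) of D, add an edge from the tail of e(α) to the head of e(β). Add an edge from the hub to the head of e(α) for every source α, and from the tail of e(β) to the hub for every sink β. This defines G.

Suppose that a run α₁, α₂, … has every color once. Start at the hub, go to the head of e(α₁), follow its ring to the tail of e(α₁), and continue to the head of e(α₂). Going on in this way until we return to the hub gives a Hamiltonian cycle.

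Now let C be any cycle cover of G. The edge of C leaving the hub enters the head of e(α₁) for some source α₁, so e(α₁) ∉ C. The edge of C leaving the tail of e(α₁) then goes either to the hub, in which case α₁ is a sink, or to the head of e(α₂) for a successor α₂, in which case e(α₂) ∉ C. Continuing, we obtain a run P of D.

Let e be any ring edge missing from C. Its head is entered by another edge of C, so e = e(β) for some node β. That other edge comes either from the hub or from the tail of e(α) for a predecessor α of β. In the second case e(α) is missing too. Since D is acyclic, repeating this step leads back to the hub. Each vertex has only one outgoing edge in C, so the nodes encountered form an initial part of P. In particular, β lies on P.

Thus C contains every ring whose color does not appear on P. In the No case of Lemma 6.1, these are at least a 1−ε fraction of the rings. □

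**Corollary 6.3** *For every d ≥ 1 and 0 < ε < 1 there is an ℓ such that, given a Hamiltonian digraph on n > ℓ vertices, it is NP-hard to find d cycle covers of it whose common ℓ-cycles contain fewer than (1−ε)(n−1) vertices.*

**Proof:** Apply Theorem 6.2 with ε/d. In the No case, any d cycle covers have at least a 1−ε fraction of the rings in common, and these rings contain at least (1−ε)(n−1) vertices. The required property can be checked in polynomial time, so an algorithm for finding such covers would distinguish the two cases. □

## References

[1] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences* 54, 1997.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.

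[3] P. Austrin, V. Guruswami and J. Håstad. (2+ε)-SAT is NP-hard. *SIAM Journal on Computing* 46, 2017.

[4] M. Bläser and B. Manthey. Approximating maximum weight cycle covers in directed graphs with weights zero and one. *Algorithmica* 42:121–139, 2005.

[5] M. Bläser, L. S. Ram and M. Sviridenko. Improved approximation algorithms for metric maximum ATSP and maximum 3-cycle cover problems. Proc. of *WADS*, 2005.

[6] O. N. Bondareva. Some applications of linear programming methods to the theory of cooperative games. (Russian) *Problemy Kibernetiki* 10, 1963.

[7] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák and R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.

[8] I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34, 2005.

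[9] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.

[10] U. Feige and M. Singh. Improved approximation ratios for traveling salesperson tours and paths in directed graphs. Proc. of *APPROX*, 2007.

[11] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. Proc. of *STOC*, 2003.

[12] H. Kaplan, M. Lewenstein, N. Shafrir and M. Sviridenko. Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs. *Journal of the ACM* 52, 2005.

[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.

[14] Karthik C. S. and D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

[15] Ł. Kowalik and M. Mucha. 35/44-approximation for asymmetric maximum TSP with triangle inequality. *Algorithmica* 59, 2011.

[16] B. Manthey. On approximating restricted cycle covers. *SIAM Journal on Computing* 38, 2008.

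[17] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.

[18] K. Paluch. New approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:2005.10800.

[19] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.

[20] L. S. Shapley. On balanced sets and cores. *Naval Research Logistics Quarterly* 14, 1967.

[21] O. Svensson, J. Tarnawski and L. A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM* 67, 2020.
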